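# Registration of a Record with Gaps: A Sharp Threshold and Near-Optimal Confidence Bands for Brownian Signals

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Two noisy records follow a common signal. The first is complete. The second runs on an unknown clock that may jump, so that stretches of time are missing from it. For a Brownian signal and a fixed, strictly increasing clock, we prove that the clock is identifiable if and only if the square roots of its increments have unbounded sums on every interval. When the preserved times are regularly distributed with dimension $\alpha$, this means $\alpha\ge1/2$. We construct a confidence band in linear time that is valid in finite samples for every nondecreasing clock, given Gaussian errors of known variance and a bound on the modulus of continuity of the signal. For a Brownian signal, $\alpha>1/2$ and $n$ observations per record, its width is at most $n^{-1/2}$ at most points and $n^{-(2\alpha-1)/4}$ on average, up to logarithms. If the record has at least one gap, no honest band can improve either exponent.

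## 1. Introduction

Suppose that two long records measure the same quantity, and that the time scale of one of them is unreliable. Registration is the task of recovering the transformation between the two time scales from the ups and downs that the records share. Bhaumik et al. (2015, 2017) studied this problem for pairs of ice cores. They argued that the sharp features of such data should be exploited, and that a good method should tolerate features that are absent from one record. In this paper we ask how much of a record may be absent before registration becomes impossible, and how accurately what remains can be dated.

The question is a basic one for geological archives. Deposition stops and resumes, and layers are eroded, so that age is a discontinuous function of depth. Such gaps occur over a wide range of time scales (Sadler, 1981; Lovejoy et al., 2026). The preserved times have accordingly been modelled by Cantor sets (Plotnick, 1986) and through heavy-tailed waiting times (Schumer and Jerolmack, 2009). Gaps create a particular difficulty. A piece of the record may fit at its true position, and may also fit, by chance, inside the period that is missing.

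The statistical theory of registration deals with continuous transformations. This is true of landmark methods (Kneip and Gasser, 1992; Bigot, 2006), of dynamic time warping (Wang and Gasser, 1999), and of the identifiability theory of Chakraborty and Panaretos (2021). Bhaumik et al. (2015) proved identifiability for signals with finite level sets, among continuous transformations that agree with the true one somewhere, and consistency over compact classes of these. Bhaumik et al. (2017) added bootstrap standard errors, assessed by simulation.

Geologists align records by dynamic programming, and often report a library of competing alignments (Lallier et al., 2013; Hagen et al., 2024). The danger of accidental matches is well recognized (Blaauw, 2012). We know of no earlier theorem that says when the ambiguity caused by gaps disappears with more data, or how fast.

The closest probabilistic result known to us is due to Balka and Peres (2014), who showed that Brownian motion has infinite variation on every set of dimension greater than $1/2$. Geman et al. (2002) studied the recovery of a discontinuous time change from the time-changed path alone. Neither work concerns the matching of two records.

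We model the records as
$$y_1(t)=m(t)+\text{error},\qquad y_2(s)=m(g_0(s))+\text{error},$$
where $g_0$ is nondecreasing and its jumps are the gaps. Our confidence statements hold for every such $g_0$ and every $m$ with a given modulus of continuity. We evaluate their accuracy for a fixed, strictly increasing $g_0$ and a Brownian $m$, the simplest stochastic model of a climatic signal (Hasselmann, 1976). When the preserved times are regularly distributed with dimension $\alpha$, and there is at least one gap, the results are as follows.

| Dimension | Is $g_0$ identifiable? | Best expected mean width of an honest band |
|---|---|---|
| $\alpha<1/2$ | No | Does not tend to zero |
| $\alpha=1/2$ | Yes | Tends to zero, more slowly than any power of $n$ |
| $1/2<\alpha\le1$ | Yes | $n^{-(2\alpha-1)/4+o(1)}$ |

For $\alpha>1/2$, most points are dated to within $n^{-1/2}$ up to logarithms. This is the best possible accuracy even for a complete record.

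In Section 2 we define the band. In Section 3 we give the necessary and sufficient condition for identifiability, and show that the band is consistent whenever $g_0$ is identifiable. Upper and lower bounds on the width are given in Section 4, and are shown to match for regular records in Section 5. Section 6 contains some concluding remarks.

The hardest result is the lower bound. We hide an exact copy of a long piece of the second record inside a gap, in such a way that the first record cannot reveal it. The construction combines the idea of unpredictable paths (Benjamini et al., 1998), used for detection problems by Arias-Castro et al. (2008), with that of matching moments (Lepski et al., 1999). All proofs are in the Appendix.

## 2. Model and Methodology

We observe
$$Y_i=m(t_i)+\sigma Z_i,\qquad Y'_j=m(g_0(s_j))+\sigma Z'_j,\qquad i,j=1,\dots,n,\tag{1}$$
where the $t_i$ and $s_j$ are fixed points of $[0,1)$, the errors $Z_i,Z_j'$ are independent standard normal variables, and $\sigma>0$ is known. The transformation $g_0$ belongs to the class $\mathbb G$ of all nondecreasing, right-continuous maps from $[0,1)$ to $[0,1]$. Its end points are unknown.

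The signal $m$ is an unknown continuous function on $[0,1]$. Put
$$\omega(r)=\sqrt r\,\log(e^2/r),\qquad \|m\|_\omega=\sup_{t\ne t'}\frac{|m(t)-m(t')|}{\omega(|t-t'|)}.$$
By Lévy's modulus of continuity, $\|m\|_\omega$ is finite for almost every Brownian path. The method uses a constant $A$, intended as a bound on $\|m\|_\omega$. Without some such bound, the second record could come from spikes of $m$ lying between the points $t_i$.

Let $K=\lceil\sqrt n\rceil$, and divide $[0,1)$ into the cells $I_k=[(k-1)/K,k/K)$. Let $\bar Y_k$ and $\bar Y'_k$ be the averages of the two records over $I_k$. Let $n_*$ be the smallest number of observations in any of these $2K$ averages, which we suppose to be positive. Define
$$\varepsilon=A\,\omega(1/K)+2\sigma\sqrt{2\log(4Kn)/n_*}.$$
Say that $k$ *matches* $l$ if $|\bar Y_k-\bar Y'_l|\le\varepsilon$. Starting from $k_0^-=1$ and $k^+_{K+1}=K$, compute
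$$k_l^-=\min\{k\ge k^-_{l-1}: k\text{ matches }l\},\qquad k_l^+=\max\{k\le k^+_{l+1}: k\text{ matches }l\}.$$
The proposed band is
$$\hat g^-(s)=\frac{k^-_{l-1}-1}{K},\qquad \hat g^+(s)=\frac{k^+_{l+1}}{K},\qquad s\in I_l.\tag{2}$$
If either scan runs out of matches, we report $[0,1]$ at every $s$. We write $\hat w=\hat g^+-\hat g^-$ for the width.

Thus every cell average of the second record is treated as a landmark, and the landmarks are placed as early and as late as their order permits. Each scan is the familiar greedy test for a subsequence. The whole computation takes $O(n)$ operations. The midpoint of the band is a nondecreasing estimator of $g_0$.

## 3. Identifiability and Consistency

We call $g_0$ *identifiable at $m$* if the only $g\in\mathbb G$ with $m\circ g=m\circ g_0$ is $g_0$ itself. For an interval $I\subset[0,1)$, define the *root variation*
$$V(I)=\sup\sum_i\sqrt{g_0(u_i)-g_0(u_{i-1})},$$
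where the supremum is over finite increasing sequences in $I$.

If the continuous part of $g_0$ increases by $c>0$ on $I$, then dividing this increase into $k$ equal parts gives $V(I)\ge\sqrt{ck}$ for all $k$, so $V(I)=\infty$. Otherwise, by subadditivity of the square root, $V(I)$ is the sum of the square roots of the jumps of $g_0|_I$.

**Assumption 1.** The process $m-m(0)$ is a standard Brownian motion, independent of the errors, and $m(0)$ is a constant. The function $g_0\in\mathbb G$ is nonrandom and strictly increasing.

Our first result determines when registration is possible.

**Theorem 3.1.** *Let Assumption 1 hold.*

*(a) If $V(I)=\infty$ for every nonempty open interval $I$, then $g_0$ is almost surely identifiable at $m$.*

*(b) Otherwise, $g_0$ is almost surely not identifiable at $m$.*

For example, let $g_0$ be a rescaled path of a stable subordinator of index $\alpha$, independent of $m$. The condition in (a) becomes $\int_0^1x^{1/2}x^{-1-\alpha}dx=\infty$, that is, $\alpha\ge1/2$.

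For large sample results we need a condition on the design.

**Assumption 2.** There is a constant $C_0$ such that every subinterval of $[0,1)$ of length $r\ge n^{-2/3}$ contains between $nr/C_0$ and $C_0nr$ design points of each record.

This holds with probability tending to one for samples from densities bounded away from zero and infinity. It implies that $\varepsilon\asymp n^{-1/4}\log n$.

We now show that the band is valid, and that it needs nothing beyond identifiability in order to shrink.

**Theorem 3.2.** *Let $m$ be a fixed function with $\|m\|_\omega\le A$, and let $g_0\in\mathbb G$.*

*(a) With probability at least $1-1/n$, $\hat g^-(s)\le g_0(s)\le\hat g^+(s)$ for all $s$.*

*(b) Under Assumption 2, $\int_0^1\hat w(s)\,ds\to0$ in probability if and only if $g_0$ is identifiable at $m$.*

*For any $A>0$, part (b) also holds for almost every Brownian path $m$.*

## 4. Bounds on performance

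### 4.1. Width of the proposed band

The width is governed by the part of the root variation that the data can resolve. Put $v_0=0$. For as long as it exists, let $v_i$ be the smallest multiple of $1/K$ in $(v_{i-1},1)$ such that
$$d_i:=g_0(v_i)-g_0(v_{i-1})\ge100\varepsilon^2.$$
Define
$$V^-(s,w)=\sum_{i:\ v_i\le s,\ g_0(v_{i-1})\ge g_0(s)-w}\sqrt{d_i},\qquad V^+(s,w)=\sum_{i:\ v_{i-1}>s,\ g_0(v_i)\le g_0(s)+w}\sqrt{d_i}.$$
With $\lambda=\log^2n$, let
$$W^\pm(s)=\sup\{w\in(0,1]:V^\pm(s,w)<\lambda\sqrt w\}.$$

**Theorem 4.1.** *Under Assumptions 1 and 2, for all large $n$, with probability at least $1-2/n$,*
$$g_0(s)-2W^-(s)\le\hat g^-(s)\le g_0(s)\le\hat g^+(s)\le g_0(s)+2W^+(s)\quad\text{for all }s.$$

### 4.2. Width of any honest band

An interval for $g_0(s)$, computed from the data, is *honest* if its coverage is at least $0.9$ under every fixed pair $(m,g_0)$ with $\|m\|_\omega\le A$ and $g_0\in\mathbb G$. A band is honest if it is honest at every $s$. The band (2) is honest for $n\ge10$.

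**Assumption 3.** The constant $A$ is so large that $P(\|m\|_\omega<A)\ge0.9$ for Brownian $m$.

Suppose that $g_0$ jumps at $u$, and let $s\ge u$ and $\delta>0$. Let $j_1<\dots<j_N$ be the integers $j$ for which $[g_0(u)+j\delta,\ g_0(u)+(j+1)\delta)$ meets $g_0([u,s])$. The root variation of this part of the record at resolution $\delta$ is measured by
$$R_\delta(u,s)=\sqrt\delta\,\Big(1+\sum_{i<N}\sqrt{j_{i+1}-j_i}\Big).$$

**Theorem 4.2.** *Let Assumptions 1–3 hold, and consider any honest interval for $g_0(s)$.*

*(a) For fixed $s\in(0,1)$ and all large $n$, its length is at least $n^{-1/2}/\log n$ with probability at least $1/2$.*

*(b) Let $0<\eta<1/6$, $\delta=n^{-1/2-\eta}$ and $n\ge n_0(\eta,\sigma,A,C_0)$. If $g_0$ has a jump of size $\Delta$ at a point $u\in(0,s]$, and*
$$R_\delta(u,s)\le n^{-2\eta}\sqrt\Delta,$$
*then its length is at least $n^{-\eta}\Delta$ with probability at least $1/2$.*

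Both bounds compare a root variation with the square root of a length of time. Roughly, the record after a gap of length $\Delta$ cannot be placed until it has accumulated resolved root variation $\sqrt\Delta$.

The transformations used in the proof are strictly increasing. Each of them agrees, at $s$ and at the design points, with a continuous and strictly increasing one. Theorem 4.2 therefore remains true if honesty is required only for continuous, strictly increasing transformations.

## 5. Analysis of regular records

Let $\mu$ be the image of Lebesgue measure under $g_0$. Its support $F$ is the set of preserved times.

**Assumption 4.** For some $\alpha\in(0,1]$ and $C_1<\infty$,
$$C_1^{-1}r^\alpha\le\mu([t-r,t+r])\le C_1r^\alpha\qquad(t\in F,\ 0<r\le1).$$

The natural measures on self-similar Cantor sets satisfy this condition. It holds with $\alpha=1$ if $g_0$ has finitely many jumps and, between them, a slope bounded away from zero and infinity.

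**Theorem 5.1.** *Let Assumptions 1–4 hold.*

*(a) Almost surely, $g_0$ is identifiable if $\alpha\ge1/2$, and is not identifiable if $\alpha<1/2$.*

*(b) Let $\alpha>1/2$. There is a constant $C$ such that, for all large $n$ and all $w\in(0,1]$,*
$$E\,\big|\{s:\hat w(s)>w\}\big|\le C(\log n)^3\,(w\sqrt n)^{1/2-\alpha},$$
*where $|\cdot|$ is Lebesgue measure. Consequently*
$$E\int_0^1\hat w(s)\,ds\le 2C(\log n)^3\,n^{-(2\alpha-1)/4}.$$

*(c) Suppose that $g_0$ has a jump, which is automatic if $\alpha<1$. Let $\tilde w$ be the width of any sequence of honest bands. If $\alpha<1/2$, then $E\int_0^1\tilde w$ is bounded away from zero. If $\alpha\ge1/2$, then*
$$E\int_0^1\tilde w(s)\,ds\ge n^{-(2\alpha-1)/4-o(1)}.$$
*If $1/2\le\alpha<1$ and $w=n^{-\gamma}$ with $0<\gamma<1/2$ fixed, then also*
$$E\,\big|\{s:\tilde w(s)>w\}\big|\ge n^{-o(1)}(w\sqrt n)^{1/2-\alpha}.$$

For $1/2<\alpha<1$, the band (2) thus attains the best exponent throughout the distribution of its width, without knowledge of $\alpha$. By (b), its width is at most $n^{-1/2}(\log n)^{8/(2\alpha-1)}$ outside a set of vanishing measure. Theorem 4.2(a) shows that only the logarithm can be improved here.

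Even a single gap has a large effect. For $\alpha=1$, the proof shows that a stretch of length $n^{-1/4-o(1)}$ after the gap cannot be dated to within any negative power of $n$. That stretch contains $n^{3/4-o(1)}$ observations.

## 6. Discussion

For a Brownian signal, registration across gaps is governed by the root variation of the time transformation. A record can be registered even if it preserves a set of times of measure zero, provided that its root variation is infinite on every interval. Lemma A.1 also gives the exact probability that a given sequence fits, within a given tolerance, into an unrelated Brownian record.

There are some limitations. The reference record must be complete, and $\sigma$ and $A$ must be supplied. The constants are conservative, and we have not studied numerical performance. Coverage holds even if the gaps depend on the signal, but our results on width assume that they do not. The competing transformations in Theorems 3.1(b) and 4.2 are constructed from the signal, as the definitions of identifiability and honesty allow. A prior that makes $g_0$ independent of $m$ poses a different problem.

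The threshold is a property of scalar records. Planar Brownian motion almost surely visits its position at a fixed time only once. By Fubini's theorem and right-continuity, every fixed $g_0$ is therefore identifiable when both records measure two independent Brownian variables. The threshold for other scalar signals, such as fractional Brownian motion, and the case in which both records have gaps remain open.

## References

Arias-Castro, E., Candès, E. J., Helgason, H. & Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Ann. Statist.*, **36**, 1726–1757.

Balka, R. & Peres, Y. (2014). Restrictions of Brownian motion. arXiv:1406.2789.

Benjamini, I., Pemantle, R. & Peres, Y. (1998). Unpredictable paths and percolation. *Ann. Probab.*, **26**, 1198–1211.

Bhaumik, D., Srivastava, R. & Sengupta, D. (2015). Feature sensitive and automated curve registration. arXiv:1508.05652.

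Bhaumik, D., Srivastava, R. & Sengupta, D. (2017). Feature sensitive curve registration by kernel matching. arXiv:1704.03127.

Bigot, J. (2006). Landmark-based registration of curves via the continuous wavelet transform. *J. Comput. Graph. Statist.*, **15**, 542–564.

Blaauw, M. (2012). Out of tune: the dangers of aligning proxy archives. *Quat. Sci. Rev.*, **36**, 38–49.

Chakraborty, A. & Panaretos, V. M. (2021). Functional registration and local variations: identifiability, rank, and tuning. *Bernoulli*, **27**, 1103–1130.

Geman, H., Madan, D. B. & Yor, M. (2002). Stochastic volatility, jumps and hidden time changes. *Finance Stoch.*, **6**, 63–90.

Hagen, C. J., Creveling, J. R. & Huybers, P. (2024). Align: a user-friendly app for numerical stratigraphic correlation. *GSA Today*, **34**(2), 4–9.

Hasselmann, K. (1976). Stochastic climate models. Part I. Theory. *Tellus*, **28**, 473–485.

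Kneip, A. & Gasser, T. (1992). Statistical tools to analyze data representing a sample of curves. *Ann. Statist.*, **20**, 1266–1305.

Lallier, F., Antoine, C., Charreau, J., Caumon, G. & Ruiu, J. (2013). Management of ambiguities in magnetostratigraphic correlation. *Earth Planet. Sci. Lett.*, **371–372**, 26–36.

Lepski, O., Nemirovski, A. & Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, **113**, 221–253.

Łochowski, R. (2008). On truncated variation of Brownian motion with drift. *Bull. Pol. Acad. Sci. Math.*, **56**, 267–281.

Lovejoy, S., Davies, R., Spiridonov, A., Hébert, R. & Lambert, F. (2026). Time scales and gaps, Haar fluctuations and multifractal geochronologies. *Commun. Earth Environ.*, doi:10.1038/s43247-026-03226-3.

Plotnick, R. E. (1986). A fractal model for the distribution of stratigraphic hiatuses. *J. Geol.*, **94**, 885–890.

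Sadler, P. M. (1981). Sediment accumulation rates and the completeness of stratigraphic sections. *J. Geol.*, **89**, 569–584.

Schumer, R. & Jerolmack, D. J. (2009). Real and apparent changes in sediment deposition rates through time. *J. Geophys. Res.*, **114**, F00A06.

Wang, K. & Gasser, T. (1999). Synchronizing sample curves nonparametrically. *Ann. Statist.*, **27**, 439–460.

## A. Appendix: Proof of theoretical results

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $Z$ is standard normal. A Brownian $m$ is extended to the whole real line. A sequence $x_1,\dots,x_k$ is *$h$-embedded* in a function $f$ on an interval if that interval contains times $\tau_1\le\dots\le\tau_k$ with $|f(\tau_i)-x_i|\le h$ for all $i$.

**Proof of Theorem 3.1.** (a) Suppose that $m\circ g=m\circ g_0$ and $g\ne g_0$. By right-continuity, there are a rational $q$ and an open interval $J$ with rational ends such that either $g<q<g_0$ on $J$, or $g_0<q<g$ on $J$. It suffices to exclude each possibility almost surely for fixed $q$ and $J$.

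Consider the first. For $u_0<\dots<u_k$ in $J$, put $x_i=m(g_0(u_i))-m(q)$. These variables are independent of the Brownian motion $B(t)=m(q-t)-m(q)$, $t\ge0$. If $g$ exists, then $x_k,\dots,x_0$ is $0$-embedded in $B$ on $[0,1]$.

The sum $\sum|x_i-x_{i-1}|$ has variance at most one and mean
$$\sqrt{2/\pi}\,\sum_i\sqrt{g_0(u_i)-g_0(u_{i-1})}.$$
As $V(J)=\infty$, this sum tends to infinity in probability along suitable partitions. By Lemma A.1, proved below, the probability of an embedding tends to zero. The second possibility is excluded in the same way, using $B(t)=m(q+t)-m(q)$.

(b) Let $V(I)<\infty$. Then $g_0$ increases on $I$ only by jumps, so it has a jump at some $u\in I$. Moreover $V([u,v])\to0$ as $v\downarrow u$. Put $a=g_0(u-)$, $b=g_0(u)$ and $\Delta=b-a$. The process $x(s)=m(g_0(s))-m(b)$, $s\ge u$, is independent of $B(t)=m(b-t)-m(b)$, $t\geq 0$.

Let $D_k$ be the $k$th dyadic partition of $[u,v]$. Let $U_k$ be $|x(v)|$ plus the variation of $x$ along $D_k$, so that $EU_k\le2V([u,v])$. For $\kappa>0$, let $\tau$ be the first zero of $B$ after $\kappa\Delta$.

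Consider the event that $\tau\le\Delta/2$ and that the values of $x$ on $D_k$, read backwards, are $0$-embedded in $B$ on $[\tau,\tau+\Delta/2]$. By Lemma A.1 and the strong Markov property, its probability is at least
$$P(\tau\le\Delta/2)-C\,V([u,v])/\sqrt\Delta.\tag{3}$$
These events decrease with $k$, so (3) also bounds the probability of their intersection.

On the intersection, a diagonal argument gives a nondecreasing map $g:\bigcup_kD_k\to[a,b-\kappa\Delta]$ with $m\circ g=m\circ g_0$. Taking right limits gives a right-continuous map on $[u,v)$ with the same properties. Put $g=g_0$ outside $[u,v)$. Then $g\in\mathbb G$, $g\ne g_0$ and $m\circ g=m\circ g_0$. Finally, (3) tends to one as $\kappa\downarrow0$ and $v\downarrow u$. $\square$

**Lemma A.1.** *Let $x_1,\dots,x_k$ and $h\ge0$ be fixed. Put $y_0=0$, and let $y_i$ be the point of $[x_i-h,x_i+h]$ nearest to $y_{i-1}$. Let $U=\sum|y_i-y_{i-1}|$. The probability that the sequence is $h$-embedded in a standard Brownian motion on $[0,T]$ is $P(|Z|\ge U/\sqrt T)$. Moreover,*
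$$U\ge\sum_{i\ge2}(|x_i-x_{i-1}|-2h)_+.$$

Sums of the last kind define the truncated variation of Łochowski (2008).

**Proof.** Put $\tau_0=0$, and let $\tau_i$ be the first time $t\ge\tau_{i-1}$ with $|B(t)-x_i|\le h$. By induction, the $i$th time of any embedding is at least $\tau_i$. Hence an embedding exists exactly when $\tau_k\le T$. By continuity, $B(\tau_i)=y_i$. By the strong Markov property and symmetry, $\tau_k$ is distributed as the first passage time to the level $U$. The reflection principle gives the probability, and the triangle inequality gives the bound on $U$. $\square$

**Proof of Theorem 3.2.** Put $\omega_n=A\omega(1/K)$. Besides continuity, we use only the following property of $m$:
$$\text{the oscillation of }m\text{ over each closed cell is at most }\omega_n.\tag{4}$$
For Brownian $m$, (4) fails with probability at most $CK\exp(-c\log^2n)$. It therefore holds almost surely for all large $n$, which accounts for the last sentence of the theorem.

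(a) Let $E_n$ be the event that all $2K$ averaged errors have absolute value at most $(\varepsilon-\omega_n)/2$. The Gaussian tail bound gives $P(E_n)\ge1-1/n$.

Let $X_l$ be the average of $m(g_0(s_j))$ over $s_j\in I_l$. By the intermediate value theorem, $X_l=m(\tau_l)$ for some $\tau_l$ between the least and the greatest of these $g_0(s_j)$. The indices $k_l=\min\{K,\lfloor K\tau_l\rfloor+1\}$ are nondecreasing, and on $E_n$ each $k_l$ matches $l$. By induction, both scans succeed and $k_l^-\le k_l\le k_l^+$. With $\tau_0=0$ and $\tau_{K+1}=1$, we have $\tau_{l-1}\le g_0(s)\le\tau_{l+1}$ for $s\in I_l$. This proves (a).

(b) Put $\theta_l^-=(k_l^--1)/K$ and $\theta_l^+=k_l^+/K$. On $E_n$, under (4),
$$|m(\theta_l^\pm)-X_l|\le2\varepsilon\qquad(1\le l\le K).\tag{5}$$
Let $g_0$ be identifiable, and take any sequence of data sets in $E_n$. By Helly's theorem, every subsequence of the step functions $\sum_l\theta_l^-1_{I_l}$ has a further subsequence that converges pointwise to a nondecreasing function $g$. By (5), $m\circ g=m\circ g_0$ at every continuity point of $g_0$. The right-continuous version of $g$ then satisfies this identity everywhere, and so equals $g_0$.

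Thus the step functions converge to $g_0$ in $L^1$. Their $L^1$ distance from $\hat g^-$ is at most $1/K$. The same argument applies to $\hat g^+$, so $\int\hat w\to0$ uniformly on $E_n$.

Conversely, suppose that $g\ne g_0$ and $m\circ g=m\circ g_0$. The band covers both functions with probability at least $1-2/n$, and then $\int\hat w\ge\int|g-g_0|>0$. $\square$

**Proof of Theorem 4.1.** Write $c_i=g_0(v_i)$. We work on the intersection of $E_n$, the event (4), and the event of Lemma A.2, proved below. It has probability at least $1-2/n$ for large $n$. On it, the band covers $g_0$ and (5) holds.

Fix $s$. We may suppose that $W^-(s)<1$. Put $w_j=2^{-j}$, and let $J$ be the largest integer with $w_J>W^-(s)$. Let $q$ be the last index with $v_q\le s$, and put $S(p)=\sum_{i=p+1}^q\sqrt{d_i}$.

For $0\le j\le J$ we have $V^-(s,w_j)\ge\lambda\sqrt{w_j}$. Let $p_j$ be the largest $p$ with $S(p)\ge\lambda\sqrt{w_j}$. Then
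$$c_{p_j}\ge g_0(s)-w_j,\qquad d_i\le w_j\ \ (p_j<i\le q),\qquad S(p_j)\le(\lambda+1)\sqrt{w_j}.$$
Put $p_{J+1}=q$. For large $n$ and all $j\le J$,
$$S(p_j)-S(p_{j+1})\ge\Big(\lambda-\frac{\lambda+1}{\sqrt2}\Big)\sqrt{w_j}\ge\frac\lambda4\sqrt{w_j}.$$
Hence Lemma A.2 applies to the indices $p_j<p_{j+1}$ with $T=2w_j$.

Let $\theta(p)=\theta^-_{Kv_p}$, the position given by the forward scan to the cell that ends at $v_p$. We claim that
$$\theta(p_j)\ge g_0(s)-2w_j\qquad(0\le j\le J+1).$$
This is trivial for $j=0$. Suppose that it holds for some $j\le J$. If $\theta(p_{j+1})\le c_{p_j}$, then by (5) the averages $X_l$ over the cells in $[v_{p_j},v_{p_{j+1}})$ are $2\varepsilon$-embedded in $m$ on
$$[g_0(s)-2w_j,\ c_{p_j}]\subset[c_{p_j}-T,\ c_{p_j}].$$
Lemma A.2 excludes this. Therefore $\theta(p_{j+1})>c_{p_j}\ge g_0(s)-2w_{j+1}$, and the claim follows.

In particular, $\hat g^-(s)\ge\theta(q)\ge g_0(s)-w_J\ge g_0(s)-2W^-(s)$. The bound on $\hat g^+$ follows by the same argument with time reversed. $\square$

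**Lemma A.2.** *Under Assumptions 1 and 2, the following holds with probability $1-o(1/n)$. Let $p<q$, and let $T\le2$ be an integer power of two, such that*
$$\max_{p<i\le q}d_i\le T,\qquad\sum_{p<i\le q}\sqrt{d_i}\ge\lambda\sqrt T/10.$$
*Then the sequence of the $X_l$ with $I_l\subset[v_p,v_q)$ is $2\varepsilon$-embedded in $m$ neither on $[c_p-T,c_p]$ nor on $[c_q,c_q+T]$.*

**Proof.** Fix $p,q,T$. Among the indices $p+2\le i\le q-1$, choose a residue class modulo 3 over which $S:=\sum\sqrt{d_i}\ge\lambda\sqrt T/40$. This is possible for large $n$.

For $i$ in this class, let $D_i$ be the value of $X$ on the cell that starts at $v_i$, minus its value on the cell that ends at $v_{i-1}$. Then $D_i$ is $m(c_i)-m(c_{i-1})$ plus an independent centred normal variable. It depends only on the increments of $m$ over $[c_{i-2},c_{i+1}]$. The $D_i$ are therefore independent, and $P(|D_i|\ge0.6\sqrt{d_i})>1/2$.

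Since $\sqrt{d_i}\ge10\varepsilon$, that event implies $|D_i|-4\varepsilon\ge0.2\sqrt{d_i}$. As $\sum d_i\le S\sqrt T$, Hoeffding's inequality gives
$$P\Big\{\sum_i(|D_i|-4\varepsilon)_+<S/20\Big\}\le\exp\{-S/(8\sqrt T)\}\le e^{-\lambda/320}.$$
The variables $X_l-m(c_p)$ are independent of the Brownian motion run backwards from $c_p$. Likewise, the variables $X_l-m(c_q)$ are independent of the one run forwards from $c_q$. By Lemma A.1, each of the two embeddings has probability at most $e^{-\lambda/320}+P(|Z|\ge\lambda/800)$. There are $O(K^2\log n)$ triples $(p,q,T)$, and a union bound completes the proof. $\square$

**Proof of Theorem 4.2(a).** Put $t=g_0(s)\in(0,1)$ and $r=n^{-1/2}/\log n$. Let $\phi$ be the identity outside $(t-2r,t+2r)$, with $\phi(t+r)=t$ and linear interpolation in between. The pair $\tilde m=m\circ\phi$, $\tilde g=\phi^{-1}\circ g_0$ gives the same second record as $(m,g_0)$, and $\tilde g(s)=t+r$.

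By Lévy's modulus, with probability tending to one,
$$\sup|\tilde m-m|\le C\sqrt{r\log n},\qquad\|\tilde m-m\|_\omega\le C/\sqrt{\log n}.$$
The Kullback–Leibler divergence between the two laws of the data is then at most $Cnr^2\log n\to0$. By honesty at $(\tilde m,\tilde g)$ and Assumption 3, the interval contains $t+r$ with probability at least $0.81-o(1)$. It contains $t$ with probability at least $0.81$. It contains both with probability at least $0.62-o(1)$. $\square$

**Proof of Theorem 4.2(b).** All estimates below are uniform in $g_0$, $u$ and $s$. Write $a=g_0(u-)$, $b=g_0(u)$, $R=R_\delta(u,s)$, and
$$M=\lceil n^{\eta/2}\rceil,\qquad p=\lceil3/\eta\rceil,\qquad L=\lceil(\log n)^{2p+2}\rceil,\qquad\rho=3\sqrt{\delta\log n}.$$

*Step 1: pieces and hosts.* The *pieces* are the intervals $[b+j_i\delta,\ b+(j_i+1)\delta]$, $1\le i\le N$. Let $x_i$ and $x_i'$ be the values of $m$ at the left and right ends of piece $i$. Let $\beta_i$ be the deviation of $m$ from its chord on that piece. Note that $x_1=m(b)$.

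The *hosts* are those intervals $[b-3j\delta,\ b-3(j-1)\delta]$ that lie in $[a,b]$. On a host, the deviation of $m$ from its chord has the form
$$\sqrt\delta\,(\xi_1\psi_1+\xi_2\psi_2)+\text{a Brownian bridge on each third of the host}.\tag{6}$$
Here $\psi_1,\psi_2$ are fixed shapes, bounded by one, linear on each third and zero at the ends of the host. The coefficients $\xi_1,\xi_2$ are standard normal, and the five random components are independent. The pair $(\xi_1,\xi_2)$ determines the values at the two inner nodes through an invertible affine map.

The *skeleton* is the restriction of $m$ to the complement of the interiors of all pieces and hosts. The bridges $\beta_i$ and the deviations (6) are independent of one another and of the skeleton.

By Lévy's modulus and a Gaussian union bound, with probability tending to one,
$$|m(t)-m(t')|\le\rho\ \text{ for }t,t'\in[-1,2],\ |t-t'|\le3\delta,\qquad|x_{i+1}-x_i|\le\rho\sqrt{j_{i+1}-j_i}\ \text{ for }i<N.\tag{7}$$

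*Step 2: a hierarchy of possible positions.* Insert dummy levels in the list $x_1,\dots,x_N$ so that consecutive levels differ by at most $\rho$. By (7), at most $2R/\sqrt\delta$ entries are needed in all. Append dummy copies of the last level until the length is a power $M^k$. Then
$$M^k\le2MR/\sqrt\delta,$$
and $k$ is bounded by a constant depending only on $\eta$.

Divide the list repeatedly into $M$ equal consecutive parts. The resulting blocks of $M^j$ entries are the *groups of height $j$*. Each group of positive height has $M$ *children*. We define recursively when an interval $S$ *accepts* a group:

- At height zero, $S$ must contain $L$ hosts whose end values all lie within $\rho$ of the level of the entry.
- At positive height, $S$ must contain non-overlapping intervals $S_1<\dots<S_{2M}$, each of which accepts every child.

Acceptance depends only on the skeleton. By Lemma A.3, proved below, with probability tending to one the interval $S^*=[a,b-n^{-\eta}\Delta]$ accepts the whole list. Condition on a skeleton for which this holds and for which $|x_i'-x_i|\le\rho$ for all $i$. Fix a choice of the intervals and hosts in the definition.

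*Step 3: planting the record in the gap.* To *plant* a group with children $G_1,\dots,G_M$ in $S$, draw an offset $o$ uniformly from $\{1,\dots,M\}$, and plant $G_i$ in $S_{i+o}$ for each $i$, using independent randomization. To plant a dummy entry, do nothing. To plant piece $i$, redraw $m$ in its $L$ hosts by the rule of Lemma A.4, proved below.

Let $\tilde m$ be the function obtained by planting the whole list in $S^*$. It agrees with $m$ outside $(a,b)$. By Lemma A.4(i), with probability tending to one, $\tilde m$ contains exact copies of all $N$ pieces, in the correct order, inside $S^*$.

In that case define $\tilde g$ as follows. If $g_0(v)\in[b+j_i\delta,\ b+(j_i+1)\delta)$, let $\tilde g(v)$ be the corresponding point in the copy of piece $i$. Otherwise let $\tilde g(v)=g_0(v)$. The points $v$ that are moved form an interval $[u,u')$ containing $s$. Hence $\tilde g\in\mathbb G$ is strictly increasing, and
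$$\tilde m\circ\tilde g=m\circ g_0,\qquad\tilde g(s)\le b-n^{-\eta}\Delta.\tag{8}$$

For both $m$ and $\tilde m$, the deviations on the hosts have the form (6) with independent Brownian bridges. With probability tending to one, all the coefficients are $O(\sqrt{\log n})$, by Lemma A.4(ii). Lévy's modulus then shows that the increments of $\tilde m-m$ over distances $r\le\delta$ are at most $C\sqrt{r\log(1/r)}$, and that $\sup|\tilde m-m|\le C\sqrt{\delta\log n}$. Thus, with probability tending to one,
$$\|\tilde m-m\|_\omega\le C/\sqrt{\log n}.\tag{9}$$

*Step 4: the planting cannot be detected.* Let $P$ be the original law of the data. Let $Q$ be the law when the first record is sampled from $\tilde m$ and the second from $m\circ g_0$. We show that their total variation distance tends to zero.

Keep the skeleton fixed. Let $\mathbf Y_S$ be the observations of the first record in the hosts inside $S$, with the chords subtracted. Let $\beta_G$ be the bridges of the pieces in $G$. Under both laws, the full data are obtained in the same way from the skeleton, the $\beta_i$, the host observations and independent errors. It is therefore enough to compare the joint laws of the bridges $\beta_i$ and the host observations. Expectations in this step refer to the original law, under which the $\beta_i$ and the observations in different hosts are all independent.

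Let $\Lambda_{G,S}(\beta_G,\mathbf Y_S)$ be the likelihood ratio for planting $G$ in $S$. It equals one for a dummy entry, and
$$\Lambda_{G,S}=\frac1M\sum_{o=1}^M\prod_{i=1}^M\Lambda_{G_i,S_{i+o}}.\tag{10}$$
At height zero, put
$$\Gamma_{G,S}=\Lambda_{G,S}-E(\Lambda_{G,S}\mid\mathbf Y_S)+1.$$
Define $\Gamma$ at greater heights by the recursion (10). These functions need not be positive. Since planting does not alter the law of $\beta_G$,
$$E(\Gamma_{G,S}\mid\beta_G)=E(\Gamma_{G,S}\mid\mathbf Y_S)=1\tag{11}$$
at height zero. By independence, (11) then holds at every height.

Let $\kappa_j$ be the largest value of $E(\Gamma_{G,S}-1)^2$ at height $j$. Subtracting a conditional expectation does not increase an $L^2$ norm, so Lemma A.4(iii) gives $\kappa_0\le n^{-\eta}$. We claim that, for offsets $o<o'$,
$$E\prod_{i=1}^M\Gamma_{G_i,S_{i+o}}\Gamma_{G_i,S_{i+o'}}=1.$$
Indeed, $\mathbf Y_{S_{1+o}}$ occurs in only one factor, and integrating it out removes that factor by (11). After this, $\beta_{G_1}$ occurs in only one factor, which is removed in the same way. What remains is the same product over $i\ge2$, and we repeat the argument.

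Only equal offsets therefore contribute to the variance. As long as $M\kappa_{j-1}\le1$,
$$\kappa_j\le\frac{(1+\kappa_{j-1})^M-1}{M}\le2\kappa_{j-1}.$$
Since $k$ is bounded and $Mn^{-\eta}\to0$, we obtain $\kappa_k\le2^kn^{-\eta}$.

For the whole list, $\Lambda$ and $\Gamma$ are the same average of products of $N\le n$ independent factors. Corresponding factors differ by at most $n^{-2}$ in $L^1$, by Lemma A.4(iii). Hence
$$E|\Lambda-1|\le(1+n^{-2})^n-1+\sqrt{\kappa_k}\longrightarrow0.$$
Averaging over skeletons, with no planting on the exceptional ones, gives $\|P-Q\|_{TV}\to0$.

*Step 5: conclusion.* By (8), (9), Assumption 3 and honesty at $(\tilde m,\tilde g)$, the lower end of the interval is at most $b-n^{-\eta}\Delta$ with $Q$-probability at least $0.81-o(1)$. By Step 4, the same is true under $P$. By honesty at $(m,g_0)$, the upper end is at least $g_0(s)\ge b$ with $P$-probability at least $0.81$. Both events occur with probability at least $0.62-o(1)$. $\square$

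**Lemma A.3.** *With probability tending to one, $S^*$ accepts the whole list.*

**Proof.** Measure all levels from $m(b)$, and condition on the increments of $m$ after $b$. The list is then fixed, and $B(t)=m(b-t)-m(b)$ is a standard Brownian motion. Put
$$r_j=4M\rho\,(64M)^j.$$
The successive *upcrossings* of $[y-r,y+r]$ are defined as usual: each starts at the first visit of $B$ to $y-r$ after the previous one ends, and stops at the next visit to $y+r$. A *$(y,j)$-run* is the time interval spanned by $L$ consecutive upcrossings of $[y-r_j,y+r_j]$.

Let $j\ge1$ and $|y'-y|\le r_j/4$. Every upcrossing of $[y-r_j,y+r_j]$ visits $y'+r_{j-1}$. From there, $B$ reaches $y'-r_{j-1}$ before $y+r_j$ with probability at least
$$1-4r_{j-1}/r_j=1-1/(16M).$$
So, with probability at least $1/2$, the large upcrossing contains $8M$ complete upcrossings of $[y'-r_{j-1},y'+r_{j-1}]$. By the strong Markov property and Hoeffding's inequality, at least $L/4$ of the large upcrossings in a given $(y,j)$-run have this property, except with probability $e^{-L/8}$. In that case the run contains $2M$ non-overlapping $(y',j-1)$-runs.

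Take a union bound over $j\le k$, over such pairs $y,y'$ from the list, and over runs that begin with one of the first $n$ upcrossings. The probability of a failure is at most $kn^3e^{-L/8}\to0$. Under (7), each upcrossing inside the gap lasts longer than $3\delta$, so all runs inside the gap are covered.

On this event, we claim that a $(y,j)$-run inside the gap, with $y$ in the list, accepts every group of height $j$ whose levels lie within $r_j/4$ of $y$.

For $j=0$, each of the $L$ upcrossings visits the level of the entry. By (7), on the grid interval of length $3\delta$ containing such a visit, $B$ stays within $\rho$ of that level. Since $\rho+r_0/4<r_0$, this interval lies inside the upcrossing. We thus obtain $L$ distinct hosts of the required kind.

For $j\ge1$, let $y'$ be the first level of the group. All its levels lie within $M^j\rho\le r_{j-1}/4$ of $y'$. By induction, each of the $2M$ smaller runs accepts every child. This proves the claim.

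The whole list starts at $0$ and lies within $r_k/4$ of $0$. It remains to find a $(0,k)$-run in $[n^{-\eta}\Delta,\Delta]$. By scaling, the first zero of $B$ after $n^{-\eta}\Delta$ occurs before $\Delta/2$ with probability tending to one. From that zero, a visit to $r_k$ followed by $L$ upcrossings takes a time distributed as $\{(4L+1)r_k\}^2/Z^2$. Finally,
$$Lr_k\le CLM^2R\sqrt{\log n}\le CLn^{-\eta}\sqrt{\Delta\log n}=o(\sqrt\Delta).$$
That time is therefore less than $\Delta/2$ with probability tending to one. $\square$

**Lemma A.4.** *Fix a skeleton, a piece $i$ with $|x_i'-x_i|\le\rho$, and $L$ hosts whose end values lie within $\rho$ of $x_i$. For large $n$ there is a randomized rule, depending on $\beta_i$, for redrawing the deviations (6) on these hosts, with the following properties.*

*(i) With probability at least $1-\exp(-\log^2n)$, the middle third of one host carries an exact copy of $m$ on piece $i$.*

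*(ii) After averaging over $\beta_i$, the bridges in (6) are still independent Brownian bridges, independent of the coefficients. Each coefficient exceeds $C\sqrt{\log n}$ in absolute value with probability at most $n^{-2}$.*

*(iii) Let $\mathbf Y$ be the observations in these hosts, with the chords subtracted. The likelihood ratio $\Lambda$ of the new law of $(\beta_i,\mathbf Y)$ to the original law satisfies*
$$E\,|E(\Lambda\mid\mathbf Y)-1|\le n^{-2},\qquad E(\Lambda-1)^2\le n^{-\eta}.$$

**Proof.** In each host there are values $(z_1,z_2)$ of $(\xi_1,\xi_2)$ that put the two inner nodes at $x_i$ and $x_i'$. The hypotheses give $|z_1|,|z_2|\le C\sqrt{\log n}$.

Choose bounded functions $\chi_0,\dots,\chi_p$, supported on $[-1,1]$, such that $\int x^j\chi_l(x)\,dx=1\{j=l\}$ for $0\le j,l\le p$. Let $\varphi$ be the standard normal density, in any dimension. With $\pi_n=(\log n)^{-p}$, define
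$$\nu_z=\pi_n\,(\text{unit mass at }z)+\Big\{\varphi(x)-\pi_n\sum_{l=0}^pz^l\chi_l(x)\Big\}dx.$$
For $|z|\le C\sqrt{\log n}$ and large $n$, the expression in braces lies between $0$ and $2\varphi$. So $\nu_z$ is a probability measure, and its first $p$ moments are those of the standard normal law.

The rule is as follows. Independently in each host, draw $\xi_1\sim\nu_{z_1}$ and $\xi_2\sim\nu_{z_2}$. In the first host where $(\xi_1,\xi_2)=(z_1,z_2)$, use $\beta_i$ as the middle bridge. Draw all other bridges afresh.

The probability that there is no such host is $(1-\pi_n^2)^L\le\exp(-\log^2n)$, which gives (i). Property (ii) follows from the form of $\nu_z$ and the fact that $\beta_i$ is an independent Brownian bridge that is used at most once.

For (iii), divide all observations by $\sigma$. By (ii), the two marginal laws of $\mathbf Y$ differ only through the laws of $2L$ independent coefficients. Replace these laws one at a time. Given the other components, $\mathbf Y$ has density $\varphi(\mathbf y-\mathbf f_0-\xi\mathbf e)$, where $\xi$ is the coefficient being replaced. By Assumption 2,
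$$\|\mathbf e\|^2\le Cn\delta^2=Cn^{-2\eta}.$$
The $(p+1)$th derivative of this density with respect to $\xi$ has $L^1$ norm $C_p\|\mathbf e\|^{p+1}$. In its Taylor expansion about $\xi=0$, the terms up to order $p$ have the same mean under both laws of $\xi$. The $L^1$ distance between the two marginal densities is therefore at most
$$CL\,(n^{-2\eta}\log n)^{(p+1)/2}\le n^{-2}.$$
This is the first bound.

For the second, the original law of $\mathbf Y$ is $N(0,I+\Sigma)$, with $\operatorname{tr}\Sigma\le CLn\delta^2$. Its density is at least $\det(I+\Sigma)^{-1/2}\varphi\ge e^{-\operatorname{tr}\Sigma/2}\varphi$. Let $\mathbf f$ be the vector of redrawn deviations at the design points, divided by $\sigma$. By Jensen's inequality,
$$E\Lambda^2\le e^{\operatorname{tr}\Sigma/2}\,E_{\mathbf f}\int\frac{\varphi(\mathbf y-\mathbf f)^2}{\varphi(\mathbf y)}\,d\mathbf y=e^{\operatorname{tr}\Sigma/2}\,E_{\mathbf f}\,e^{\|\mathbf f\|^2}.$$
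By (6), $\|\mathbf f\|^2$ is at most $Cn\delta^2$ times a sum of $5L$ independent squares. These are the squares of the coefficients and of the supremum norms of the standardized bridges. Each of these variables has Gaussian tails, apart from a possible atom at a point of size $O(\sqrt{\log n})$. Consequently
$$E\Lambda^2\le\exp(CLn^{-2\eta}\log n)\le1+n^{-\eta}.\qquad\square$$

**Proof of Theorem 5.1.** We first note three consequences of Assumption 4. The range of $g_0$ lies in $F$, by right-continuity.

- **(F1)** For $v<v'$, $g_0(v')-g_0(v)\ge c(v'-v)^{1/\alpha}$. This holds because $\mu([g_0(v),g_0(v')])\ge v'-v$.
- **(F2)** For $x\le r$, an interval of length $r$ contains at most $C(r/x)^\alpha$ points of $F$ at mutual distances at least $x$. This follows by adding the masses of disjoint neighbourhoods of the points.
- **(F3)** If $\alpha<1$ and $w$ is small, then $g_0$ has at least $c|I|w^{-\alpha}-1$ jumps of size at least $w$ in any interval $I$.

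To see (F3), let $D$ be a large constant. Every interval of length $Dw$ contains a subinterval of length $w$ that misses $F$. Otherwise its mass would be at least $cDw^\alpha$, which exceeds the upper bound $C(Dw)^\alpha$. Now $g_0(I)$ carries mass $|I|$, so it contains at least $c|I|w^{-\alpha}$ points at mutual distances at least $Dw$. Between any two consecutive ones there is a gap of length at least $w$.

(a) For $\alpha>1/2$, equal partitions and (F1) give $V(I)=\infty$. For $\alpha=1/2$, (F3) gives
$$V(I)\ge\int_0^1\#\{\text{jumps in }I\text{ of size}\ge w\}\,\frac{dw}{2\sqrt w}=\infty.$$
For $\alpha<1/2$, (F2) shows that any partition has at most $Cx^{-\alpha}$ increments of size at least $x$. Summing over dyadic $x$ gives $V([0,1))<\infty$. Theorem 3.1 now applies.

(b) By (F1), and since $1/K\le C\varepsilon^{2\alpha}$, every subinterval of $[0,1)$ of length $C\varepsilon^{2\alpha}$ contains one of the points $v_i$. For $\varepsilon^2\le w\le1$, put
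$$\ell(w)=C'\lambda\varepsilon^{2\alpha-1}\sqrt w,$$
where $C'$ is a large constant. Suppose that
$$s\ge\ell(w)\quad\text{and}\quad g_0(s)-g_0(s-\ell(w))\le w.\tag{12}$$
Each step inside $[s-\ell(w),s]$ contributes at least $10\varepsilon$ to $V^-(s,w)$, so $V^-(s,w)\ge2\lambda\sqrt w$. Hence $V^-(s,w')\ge\lambda\sqrt{w'}$ for all $w'\in[w,2w]$.

By (F2), the inverse images under $g_0$ of the intervals $[jw,(j+1)w)$ divide $[0,1)$ into at most $Cw^{-\alpha}$ intervals. Condition (12) can fail only within $\ell(w)$ of the left end of one of them. Summing over $w,2w,4w,\dots$ and using $\alpha>1/2$, we obtain
$$|\{s:W^-(s)>w\}|\le C\lambda\,(\varepsilon^2/w)^{\alpha-1/2}.$$
This bound is trivial for $w<\varepsilon^2$, and it holds equally for $W^+$. Theorem 4.1 and $\varepsilon\asymp n^{-1/4}\log n$ give the first assertion. Integration over $w$ gives the second.

(c) First let $\alpha<1/2$. By (3), there are nonrandom $u<v$ and $\kappa\Delta>0$ such that, with probability at least $0.9$, some $g\in\mathbb G$ satisfies $m\circ g=m\circ g_0$ and $g\le g_0-\kappa\Delta$ on $[u,v)$. With probability at least $0.8$, this holds together with $\|m\|_\omega\le A$. For such $m$, an honest band covers both $g(s)$ and $g_0(s)$ with probability at least $0.8$ at each $s$. Hence $E\int\tilde w\ge0.64\,\kappa\Delta(v-u)$.

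Now let $\alpha\ge1/2$. Fix a small $\eta$ and put $\delta=n^{-1/2-\eta}$. Consider a jump at $u$ of size $\Delta\ge x$, where $x\ge n^{6\eta}\delta$. Define
$$\ell=n^{-3\eta}\delta^{\alpha-1/2}\sqrt x,\qquad\text{so that}\quad\delta^\alpha\le\ell\le n^{-3\eta}x^\alpha.$$
The point $b=g_0(u)$ lies in $F$, and $\mu$ gives no mass to the gap on its left. Therefore $\mu([b,b+r])\ge cr^\alpha$ for $r<\Delta$. For large $n$ it follows that $u+\ell<1$ and
$$g_0(u+\ell)\le b+C\ell^{1/\alpha}<b+x.\tag{13}$$

Let $s\in[u,u+\ell]$. By (F2) and (13), for every $y\ge\delta$, at most $C\ell y^{-\alpha}$ of the spacings $(j_{i+1}-j_i)\delta$ are at least $y$. Summing over dyadic $y$ gives
$$R_\delta(u,s)\le C\ell\,\delta^{1/2-\alpha}\log n\le n^{-2\eta}\sqrt\Delta.$$
By Theorem 4.2(b),
$$P\{\tilde w(s)\ge n^{-\eta}x\}\ge1/2\qquad\text{for all }s\in[u,u+\ell].\tag{14}$$
Applying (14) to one fixed jump, with $x=\Delta$, gives $E\int\tilde w\ge n^{-(2\alpha-1)/4-5\eta}$ for large $n$. As $\eta$ is arbitrary, this proves the bound on the mean width.

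Finally, let $\alpha<1$ and $w=n^{-\gamma}$. Take $x=2n^\eta w$, with $\eta$ so small that $x\to0$ and $x\ge n^{6\eta}\delta$. By (F3), there are at least $cx^{-\alpha}$ jumps of size at least $x$. By (13), the corresponding intervals $[u,u+\ell]$ are disjoint. Thus (14) gives
$$E\,|\{s:\tilde w(s)>w\}|\ge c\,x^{-\alpha}\ell\ge c\,n^{-4\eta}(w\sqrt n)^{1/2-\alpha}.$$
Since $\eta$ is arbitrary, the proof is complete. $\square$
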